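# Splitting weighted intervals by sorting and binary search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ intervals with non-negative weights, the interval splitting problem asks for $k$ cuts of the line that minimize the largest total weight of intervals meeting one of the resulting open segments. Cao, Li, Li and Wang solved it in deterministic $O(n\log n)$ time, with unit-cost arithmetic and comparisons. We give a short, self-contained proof of their theorem that uses only prefix sums, a greedy scan, sorting and binary search. The analysis of the search rests on one fact: in a run of consecutive integers, the odd numbers outnumber the even ones by at most one.

**Keywords:** Interval splitting; Load balancing; Sorted matrices; Simplified algorithms

## 1. Introduction

This note concerns cutting a line so that the load of a family of weighted intervals is spread evenly over the pieces.

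The input consists of an integer $k\ge1$ and $n\ge1$ closed intervals $[l_h,r_h]$, with $l_h<r_h$ and real weights $w_h\ge0$. Points $x_1<\dots<x_k$, called *splitters*, cut the line into the open segments $(x_{t-1},x_t)$ for $1\le t\le k+1$, where $x_0=-\infty$ and $x_{k+1}=+\infty$. The *cost* $C(x,y)$ of a segment $(x,y)$ is the total weight of the intervals that meet it. The cost of a splitter set is the largest cost among its segments. The *interval splitting problem* asks for a splitter set of minimum cost, and $C_{opt}$ denotes that cost.

Le et al. [8] solved the case of unit weights in $O(n\log n)$ time, and Cao et al. [1] obtained the same bound for arbitrary non-negative weights. We reprove the latter result. Our algorithm is deterministic, and intervals may share endpoints. Additions, subtractions and comparisons of reals take unit time.

### 1.1. Applications and related work

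The problem arises when a temporal database is distributed over several machines, each responsible for one period of time [8].

With unit weights, $C_{opt}$ is an integer between $1$ and $n$, so binary search with a greedy feasibility test finds it [8]. With real weights there can be quadratically many candidate values, and the difficulty is to search them without listing them all. Cao et al. [1] arrange the candidates in sorted arrays and invoke a search theorem from [2], whose proof is not part of their paper.

Older techniques can also perform this search. Johnson and Mizoguchi [6] prune sorted rows by weighted medians, and Frederickson and Johnson [3,4] treat matrices with sorted rows and columns. The related problem of min-max array partitioning has an $O(n\log n)$ time algorithm by Khanna et al. [7] and a linear time algorithm by Frederickson and Zhou [5].

The closest earlier method is the Frederickson–Johnson search, in the form of the algorithm PATH0 of [5, Section 2]. It pads the matrix to a power of two and maintains a collection of square submatrices. Each round tests two medians of their corner values, discards some submatrices and quarters the others. The analysis counts along diagonals and proves two coupled bounds by induction, one for submatrices and one for unresolved corners.

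From that method we borrow the shrinking range of values, the coarse-to-fine order and the two median tests per round. The idea of passing to every other row and column comes from the selection algorithm of Mirzaian and Arjomandi [9]. The greedy test follows [1,8], and our Lemma 1 is a rearrangement of the cost formula in [1, Section 4.2].

### 1.2. Our approaches

We express the cost of a segment as a difference of two prefix sums. The candidates for $C_{opt}$ then form a matrix with monotone rows and columns. One induction proves the greedy test correct and also shows that $C_{opt}$ is an entry of this matrix.

The main simplification is in the search. We run ordinary binary search on finer and finer grids of entries, taking only two steps on each grid except the last. All that passes from one grid to the next is a lower and an upper bound on $C_{opt}$. There are no submatrices to maintain, no padding, no ranks or weights to compute, and no linear time selection routine. The analysis has a single invariant: *after its two steps, a $q\times q$ grid has at most $q$ entries strictly between the bounds.*

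Apart from the feasibility tests, our search takes $O(n\log n)$ time, whereas PATH0 takes $O(n)$. This does not affect the final bound.

Section 2 defines the matrix, Section 3 gives the test, and Section 4 gives the search.

## 2. Preliminaries

Costs are sums of subsets of the weights, so the minimum $C_{opt}$ exists. Adding a splitter never increases the cost. It therefore suffices, as in [1], to find an optimal set of *at most* $k$ splitters; any unused splitters can be placed arbitrarily. We call a real number $c$ *feasible* if some set of at most $k$ splitters has cost at most $c$, that is, if $c\ge C_{opt}$. Logarithms are to base 2.

For $x,y\in\mathbb R\cup\{\pm\infty\}$, define the nondecreasing functions
$$A(y)=\sum_{h:\ l_h<y}w_h,\qquad B(x)=\sum_{h:\ r_h\le x}w_h .$$

**Lemma 1.** *If $x<y$, then $C(x,y)=A(y)-B(x)$.*

**Proof.** The interval $[l_h,r_h]$ meets $(x,y)$ exactly when $l_h<y$ and $r_h>x$. Every interval with $r_h\le x$ also has $l_h<y$. So subtracting $B(x)$ from $A(y)$ removes precisely the intervals that are counted in $A(y)$ but miss the segment. □

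Let $e_1<e_2<\dots<e_m$ be the distinct left endpoints together with $e_1=-\infty$ and $e_m=+\infty$. Thus $3\le m\le n+2$. Define the $m\times m$ matrix
$$M[i,j]=A(e_j)-B(e_i).$$
Its rows are nondecreasing, its columns are nonincreasing, and $M[i,j]=C(e_i,e_j)$ whenever $i<j$.

We never store $M$. Sorting the endpoints and taking prefix sums gives all values $A(e_j)$ and $B(e_i)$ in $O(n\log n)$ time. After this *preprocessing*, any entry of $M$ is available in constant time.

## 3. The decision problem

To decide whether $c$ is feasible, we make each segment as long as possible.

> **Test$(c)$.** Set $p_0=1$. In round $t=1,\dots,k+1$, start from $j=p_{t-1}$, increase $j$ by one as long as $j<m$ and $M[p_{t-1},j+1]\le c$, and then set $p_t=j$. Accept if $p_{k+1}=m$.

If a round leaves the index unchanged, so do all later rounds, and we can stop there. The index never decreases, so the test takes $O(m)$ time for every $k$.

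**Lemma 2.** *Test$(c)$ accepts if and only if $c$ is feasible. When it accepts, the distinct finite points among $e_{p_1},\dots,e_{p_k}$ form a splitter set whose cost is at most $c$ and is an entry of $M$.*

**Proof.** Suppose the test accepts. The segments of the stated splitter set are the $(e_{p_{t-1}},e_{p_t})$ with $p_{t-1}<p_t$, and each has cost $M[p_{t-1},p_t]\le c$. This proves the second assertion and shows that $c$ is feasible.

Conversely, let $x_1<\dots<x_k$ be splitters of cost at most $c$. We show by induction that $e_{p_t}\ge x_t$ for $0\le t\le k+1$. For $t=0$ both sides are $-\infty$.

Assume that $e_{p_{t-1}}\ge x_{t-1}$, and suppose that $e_j<x_t$ for $j=p_t$. Then $j<m$. Every left endpoint smaller than $e_{j+1}$ is at most $e_j$, and hence smaller than $x_t$. Thus $A(e_{j+1})\le A(x_t)$, and by Lemma 1,
$$M[p_{t-1},j+1]=A(e_{j+1})-B(e_{p_{t-1}})\le A(x_t)-B(x_{t-1})\le c .$$
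So round $t$ would not have ended at $j$, a contradiction.

For $t=k+1$ we get $e_{p_{k+1}}=+\infty$, so the test accepts. □

Applying Lemma 2 to $c=C_{opt}$ has the following consequence.

**Corollary 1.** *$C_{opt}$ is an entry of $M$, and Test$(C_{opt})$ produces an optimal splitter set.*

We record the outcome of this section.

**Theorem 1.** *After the preprocessing, $O(n)$ time suffices to decide whether a given value $c$ is feasible and, if it is, to find at most $k$ splitters of cost at most $c$.*

## 4. The optimization problem

By Corollary 1, it remains to locate $C_{opt}$ among the entries of $M$.

### 4.1. Computing the optimal objective value

We maintain two bounds with
$$\alpha<C_{opt}\le\beta, \tag{1}$$
starting from $\alpha=-\infty$ and $\beta=+\infty$. An entry of $M$ is *active* if its value lies strictly between $\alpha$ and $\beta$. Equal values at different positions count as different entries.

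A *halving step* is one step of binary search on a sorted list of $v$ active entries. If $v=0$, it does nothing. Otherwise it runs Test$(c)$ on the $\lceil v/2\rceil$-th value $c$ of the list, and sets $\beta=c$ if the test accepts and $\alpha=c$ if it does not. It then drops the entries that are no longer active. This preserves (1). The survivors are either all strictly below the median $c$ or all strictly above it, so at most $v/2$ remain.

Let $M_s$ be the submatrix of $M$ whose row and column indices are multiples of $s$. It has $q_s=\lfloor m/s\rfloor$ rows and as many columns. The whole search is as follows.

> 1. For $s=2^{\lfloor\log m\rfloor},\dots,4,2,1$, perform *phase $s$*: list the active entries of $M_s$, sort them, and make two halving steps.
> 2. Continue making halving steps on the last list until it is empty. Return $\beta$.

Throughout phase $s$, the list holds exactly the active entries of $M_s$. Since $M_1=M$, no entry of $M$ is active when the search ends. But $C_{opt}$ is an entry of $M$ and satisfies (1), so $C_{opt}=\beta$.

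The running time depends on the lists being short, which we prove in Section 4.2.

**Lemma 3.** *$M_s$ has at most $4q_s$ active entries at the start of phase $s$, and at most $q_s$ at its end.*

To build the list in phase $s$, we use binary search in each row of $M_s$ to find the first entry greater than $\alpha$, and read on while the entries are less than $\beta$. By Lemma 3, building, sorting and trimming the list take $O(q_s\log m)$ time. The numbers $q_s$ sum to at most $2m$, so this work totals $O(m\log m)$.

Step 1 makes at most $2(\lfloor\log m\rfloor+1)$ tests. Step 2 starts with at most $q_1=m$ entries, so it makes at most $\lfloor\log m\rfloor+1$ halving steps. Each test or halving step costs $O(n)$ time by Theorem 1 and Lemma 3.

Finally, Test$(\beta)$ produces the splitters. We store only the endpoints, the prefix sums, the current list and the output of one test. Together with the preprocessing, this gives the theorem of Cao et al.

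**Theorem 2.** *For any $n$ intervals with non-negative real weights and any integer $k\ge1$, the value $C_{opt}$ and an optimal set of at most $k$ splitters can be computed deterministically in $O(n\log n)$ time and $O(n)$ space.*

### 4.2. Proving Lemma 3

The active entries in a row or column of $M_s$ are consecutive, because that row or column is monotone. Hence:

$(*)$ *If a row or column of $M_s$ has $u$ active entries at even positions, then it has at most $2u+1$ active entries in all.*

We use induction over the phases and write $q=q_s$. In the first phase $q=1$, and the lemma is trivial.

In any later phase, the even rows and even columns of $M_s$ form $M_{2s}$. By induction, $M_{2s}$ has at most $q_{2s}\le q/2$ active entries when phase $s$ starts.

Apply $(*)$ to each even row of $M_s$. There are at most $q/2$ such rows, so together they contain at most
$$2\cdot\frac q2+\frac q2=\frac{3q}{2}$$
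active entries. Now apply $(*)$ to each of the $q$ columns. It follows that $M_s$ contains at most
$$2\cdot\frac{3q}{2}+q=4q$$
active entries. The two halving steps leave at most $q$ of them. □
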